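\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\sK}{\mathsf K}
\newcommand{\sA}{\mathsf A}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Optimal Iteration Exponents for Constant-Weight Stokes Preconditioners in Closely Packed Pillar Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a periodic array of well-separated pillars, the Stokes pressure Schur complement is robustly preconditioned by a mass inverse plus a constant multiple of an inverse Laplacian. This preconditioner has been observed to slow down as the relative gap $g$ between the pillars closes. We determine how much of the loss can be recovered by choosing the constant optimally. The measure is the worst-case conjugate gradient iteration count for the continuous no-slip problem, with exact inner solves.

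For every connected periodic Lipschitz medium we prove that, in the limit of large samples, no constant weight beats the Chebyshev rate associated with the anisotropy of the permeability relative to the effective conductivity. For sufficiently large row-shifted or extruded arrays of circular pillars, the optimal count is consequently of order $g^{-1}$. In the plane, a single gap between two equal disks forces $cg^{-1/2}$ iterations for every weight. Cell-centered square arrays of every size attain this smaller bound up to a logarithm, although their best condition number is of order $g^{-2}$. Periodicity is also essential: for Mat\'ern random disks in a square of side $m$, however dilute, the optimal count is at least of order $m$ in probability.
\end{abstract}

\begin{keyword}
Stokes equations \sep Close packing \sep Conjugate gradients \sep Lower bounds \sep Bloch waves
\end{keyword}
\end{frontmatter}

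\section{Introduction}\label{sec:intro}

Pore-scale simulation of a deterministic lateral displacement (DLD) device requires solving the Stokes equations around a large number of pillars. With $m$ pillars across the device, the inf-sup constant is of order $m^{-1}$ \cite{XGX}, so the pressure mass matrix is a poor preconditioner for the Schur complement $S$. Xin, Xie, Zhang, Gong and Xu \cite{source} removed the dependence on $m$ by using
\begin{equation}\label{eq:B}
 B_\sigma=I+\sigma^{-2}L^{-1},
\end{equation}
where $L$ is the Neumann Laplacian and $\sigma$ is a constant comparable to the pitch. They proved that $B_\sigma$ is spectrally equivalent to $S^{-1}$, uniformly in $m$.

Their constants are not uniform at close packing. Take the pitch to be one, let the pillars have radius $\kappa$, and write $g=1-2\kappa$ for the gap. With $\sigma$ proportional to $g$, the FGMRES counts measured in \cite{source} on square arrays grow roughly like $g^{-0.81}$. That paper leaves the regime $g\to0$ outside its analysis. It is natural to ask whether a better weight removes the growth and, if not, what the best exponent is.

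A condition number cannot answer this question, because a Krylov method can exploit gaps in the spectrum. We therefore study the iteration count itself. Let $N_\sigma$ be the number of conjugate gradient (CG) steps, preconditioned by \eqref{eq:B}, needed to halve the energy error for the worst right-hand side. Let $N_*=\min_\sigma N_\sigma$, so that the weight may be tuned to each individual domain. We prove that, for small $g$,
\begin{equation}\label{eq:summary}
\begin{aligned}
 cg^{-1}&\le N_*\le Cg^{-1}
 &&\text{on row-shifted or extruded arrays, } m\ge m_0,\\
 cg^{-1/2}&\le N_*\le Cg^{-1/2}\log(1/g)
 &&\text{on planar cell-centered square arrays, } m\ge2 .
\end{aligned}
\end{equation}
The constants depend at most on the row shift, and $m_0$ depends also on $g$. In both lines the best condition number is of order $g^{-2}$. Thus the row shift that makes an array a DLD device doubles the optimal iteration exponent without changing the order of the condition number.

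The first lower bound comes from a general fact about periodic media. Let $\sK$ be the permeability tensor, $\sA$ the effective conductivity tensor of the pore space, and $\chi$ the ratio of the extreme eigenvalues of $\sA^{-1}\sK$. For every finite $\sigma$, the spectrum $E$ of the preconditioned operator on the infinite medium satisfies
\begin{equation}\label{eq:introsum}
 \int_E\frac{dt}{t}\ge\log\chi .
\end{equation}
Wherever the gaps of $E$ lie, this makes $E$ at least as hard for CG as the full interval $[1,\chi]$. Square arrays have $\chi=1$. Their lower bound comes instead from waves inside and next to a single throat.

The closest earlier work concerns norm equivalences. The form \eqref{eq:B} goes back to Cahouet and Chabard \cite{CC} for unsteady flow, and Sande, Koch, Kuchta and Mardal \cite{SKKM} justified it for steady flow in slender domains. Xin, Xie and Gong \cite{XXG} have since replaced $\sigma$ by the distance to the boundary and proved an equivalence controlled by the Hardy constant. They compare this choice numerically with tuned constant weights; \eqref{eq:summary} proves that no such tuning can be robust. For elliptic operators with continuous tensor coefficients, Gergelits, Nielsen and Strako\v{s} \cite{GNS} showed that anisotropy produces an interval of spectrum under Laplace preconditioning. Inequality \eqref{eq:introsum} is a counterpart in which the anisotropy is only an effective one and pore-scale resonances may break up the interval. We know of no earlier lower bound on iteration counts for \eqref{eq:B} at close packing.

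Our results are the following.
\begin{enumerate}
\item \textbf{A lower bound for periodic media.} Theorem~\ref{thm:periodic} gives the Chebyshev bound with parameter $\chi$ in the large-sample limit, uniformly in $\sigma$. Theorem~\ref{thm:tilted} deduces the first line of \eqref{eq:summary}.
\item \textbf{A lower bound from one throat.} Theorem~\ref{thm:throat} gives $N_*\ge cg^{-1/2}$ for planar domains containing two nearly touching equal disks. Corollary~\ref{cor:random} shows that the independence of $m$ proved in \cite{source} fails for Mat\'ern random arrays.
\item \textbf{An example attaining the smaller exponent.} Theorem~\ref{thm:square} proves the second line of \eqref{eq:summary}, with $\sigma$ equal to the pitch. The upper bound survives spectrally equivalent inexact solves. For the throat weight $\sigma=g$, such solves can cost $c/g$ iterations on large arrays (Proposition~\ref{prop:inexact}).
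\end{enumerate}

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:aniso}, \ref{sec:throat} and \ref{sec:square} prove the three groups of results, and Section~\ref{sec:conclusion} records what remains open.

\section{Mathematical Setting}\label{sec:setting}

\paragraph{Notation.}
Throughout, $0<g\le g_0$, where $g_0$ is a sufficiently small absolute constant, and $\kappa=(1-g)/2$. Constants $c,C>0$ are absolute unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$. The $L^2$ norm and inner product are $\norm\cdot$ and $(\cdot,\cdot)$, and $q_U$ is the mean of $q$ over $U$. Spaces are complexified in spectral arguments.

\subsection{Geometric configurations}

Dilating the domain and $\sigma$ by the same factor does not change the preconditioned spectrum, so we use unit pitch. A pillar is a closed disk of radius $\kappa$.

\paragraph{Row-shifted arrays.}
For $\delta\in[0,1)$, take the lattice $\Z(1,\delta)+\Z(0,1)$ and the parallelogram cells centered at its nodes. As in \cite{source}, $\Omega_m^\delta$ is obtained from $(0,m)^2$ by removing a pillar at each node whose closed cell lies in $(0,m)^2$. The array is \emph{row-shifted} if $\delta\ne0$.

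\paragraph{Extruded arrays.}
These are the three-dimensional domains $\Omega_m^\delta\times(0,m)$ of \cite{source}, for any $\delta\in[0,1)$.

\paragraph{Cell-centered square arrays.}
For $m\ge2$, $\Omega_m^\square$ is $(0,m)^2$ with pillars removed at $(i-\frac12,j-\frac12)$, $1\le i,j\le m$. This is the periodic benchmark of \cite{XXG}.

\medskip
In each of these domains every point is within a bounded distance of a pillar or of the exterior of the box. Hence
\begin{equation}\label{eq:poincare}
 \norm v\le C_P\norm{\nabla v},\qquad v\in H_0^1,
\end{equation}
with $C_P$ independent of $m$, $g$ and $\delta$.

\subsection{The preconditioned Schur complement and its iteration count}

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. Equip $V=H_0^1(\Omega)^d$ with the inner product $\langle v,\phi\rangle=(\nabla v,\nabla\phi)$, and set
\[
 \norm q_{*,\Omega}=\sup_{0\neq v\in V}\frac{|(q,\dv v)|}{\norm{\nabla v}},
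 \qquad
 \norm q_{K_\sigma}^2=\inf_{r\in H^1(\Omega)}\bigl(\norm{q-r}^2+\sigma^2\norm{\nabla r}^2\bigr).
\]
We omit $\Omega$ when it is clear. On $L_0^2(\Omega)$, the Schur complement $S=\dv\dv^*$ and the operator \eqref{eq:B} satisfy $(Sq,q)=\norm q_*^2$ and $(B_\sigma^{-1}q,q)=\norm q_{K_\sigma}^2$. We allow $\sigma\in(0,\infty]$, with $B_\infty=I$. The spectrum $\Sigma_\sigma$ of $B_\sigma S$ is a compact subset of $(0,\infty)$, and the associated Rayleigh quotient is $\norm q_*^2/\norm q_{K_\sigma}^2$.

For a bounded set $E\subset(0,\infty)$ define
\[
 \rho_n(E)=\inf\Bigl\{\sup_E|p| : p \text{ a real polynomial},\ \deg p\le n,\ p(0)=1\Bigr\}.
\]
This quantity is invariant under dilations of $E$, and Chebyshev's theorem gives
\begin{equation}\label{eq:cheb}
 \rho_n([1,\chi])=1\Big/\cosh\Bigl(n\log\frac{\sqrt\chi+1}{\sqrt\chi-1}\Bigr).
\end{equation}
The error $e_n$ of preconditioned CG minimizes $\norm{p(B_\sigma S)e_0}_*$ over the same polynomials, and
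\begin{equation}\label{eq:greenbaum}
 \sup_{e_0\ne0}\ \norm{e_n}_*/\norm{e_0}_*=\rho_n(\Sigma_\sigma).
\end{equation}
For matrices this is Greenbaum's theorem \cite{Greenbaum}. It extends to operators as follows. If $\rho_n(\Sigma_\sigma)>0$, the alternation theorem gives $n+1$ points of $\Sigma_\sigma$ with the same $\rho_n$. The matrix theorem gives a probability measure $\mu$, charging each of these points, with $\min_p\int p^2d\mu=\rho_n^2$. Approximate eigenvectors produce spectral measures converging weakly to $\mu$. Their minima converge, since the moment matrix of $\mu$ of size $n+1$ is nonsingular.

The iteration counts of the introduction are therefore
\[
 N_\sigma(\Omega)=\min\{n:\rho_n(\Sigma_\sigma)\le\tfrac12\},
 \qquad N_*(\Omega)=\min_{0<\sigma\le\infty}N_\sigma(\Omega).
\]

\begin{remark}[Finite elements]
Fix $\Omega$ and $\sigma$, and take a convergent family of conforming stable pairs with continuous pressures. The Galerkin versions of $S$ and $L^{-1}$ converge strongly, so the moments in the preceding argument converge too. Every lower bound on $N_\sigma$ below thus holds on all sufficiently fine meshes.
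\end{remark}

\subsection{Supporting facts}

\paragraph{The velocity form.}
Let $P$ be the orthogonal projection of $L^2(\Omega)^d$ onto $\nabla H^1(\Omega)$. For $v\in V$ we have $(L^{-1}\dv v,\dv v)=\norm{Pv}^2$. Define $\mathcal D$ and $\mathcal P$ on $V$ by
\[
 \langle\mathcal Dv,\phi\rangle=(\dv v,\dv\phi),\qquad
 \langle\mathcal Pv,\phi\rangle=(Pv,\phi).
\]
Then
\begin{equation}\label{eq:velocity}
 \T:=\dv^*B_\sigma\dv=\mathcal D+\sigma^{-2}\mathcal P,
 \qquad \spec\T\setminus\{0\}=\Sigma_\sigma .
\end{equation}
Indeed, the unitary map $S^{-1/2}\dv:(\ker\dv)^\perp\to L_0^2$ carries $\T$ to $S^{1/2}B_\sigma S^{1/2}$.

\paragraph{Local Ne\v{c}as estimates.}
On a John domain $U$ one has $\norm{q-q_U}_{L^2(U)}\le C\norm q_{*,U}$, with $C$ depending only on $d$ and the John constant \cite{ADM}. This applies uniformly to uniformly bi-Lipschitz images of cubes of any size. If open sets $U_j\subset\Omega$ overlap at most $M$ times, then
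\begin{equation}\label{eq:local}
 \sum_j\norm q_{*,U_j}^2\le M\norm q_{*,\Omega}^2,
\end{equation}
as is seen by adding the local maximizing fields; see \cite[Lemma 3.4]{XXG}.

\section{Iteration Bounds in Anisotropic Arrays}\label{sec:aniso}

\subsection{Permeability, conductivity and the main estimates}

Let $\omega\subsetneq\R^d$, $d\ge2$, be a connected Lipschitz open set invariant under a lattice $\Lambda$ of full rank. Put $Y=\omega/\Lambda$. Let $V_\#=H_0^1(Y)^d$ be the space of periodic no-slip fields and $Z$ its divergence-free subspace. For a unit vector $\ell$, the permeability and conductivity in the direction $\ell$ are
\[
 \sK(\ell)=\sup_{0\ne v\in Z}\frac{|\int_Yv\cdot\ell|^2}{\norm{\nabla v}^2},
 \qquad
 \sA(\ell)=\min_{r\in H^1(Y)}\norm{\ell+\nabla r}^2 .
\]
Since $\omega$ is connected, $\ell$ is not the gradient of a periodic function. Hence $\sA(\ell)>0$ and, by de Rham's theorem, $\sK(\ell)>0$. Set
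\[
 \chi=\frac{\max_\ell\sK(\ell)/\sA(\ell)}{\min_\ell\sK(\ell)/\sA(\ell)} .
\]
We say that bounded connected Lipschitz domains $\Omega_m$ \emph{exhaust} $\omega$ if they satisfy \eqref{eq:poincare} uniformly and, after translation, coincide with $\omega$ in balls $B(0,R_m)$ with $R_m\to\infty$.

\begin{theorem}[Periodic media]\label{thm:periodic}
If $\Omega_m$ exhaust $\omega$ and $\chi>1$, then for every $n$,
\[
 \liminf_{m\to\infty}\ \inf_{0<\sigma\le\infty}\rho_n\bigl(\Sigma_\sigma(\Omega_m)\bigr)\ \ge\ \rho_n([1,\chi]).
\]
In particular, $N_*(\Omega_m)\ge\sqrt\chi/3$ for all large $m$.
\end{theorem}

\begin{theorem}[Row-shifted and extruded arrays]\label{thm:tilted}
Let $\Omega$ be a row-shifted or an extruded array. There is $m_0(g,\delta)$ such that, for $m\ge m_0$ and $g\le\sigma\le1$,
\[
 cg^{-1}\le N_*(\Omega)\le N_\sigma(\Omega)\le Cg^{-1}.
\]
In the planar case $c$ depends on $\delta\in(0,1)$. In the extruded case it is absolute.
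\end{theorem}

\paragraph{Roadmap of the proof.}
The upper bound follows from a condition number estimate (Section~\ref{sub:upper}). For the lower bound, we let the Bloch wave vector tend to zero along a direction $\ell$. The limit operator depends on $\ell$ through a term of rank one, and its eigenvalues sweep out intervals as $\ell$ turns. A perturbation determinant measures these intervals without locating them (Section~\ref{sub:sum}). Section~\ref{sub:lower} passes to bounded domains and estimates $\chi$.

\subsection{Upper bound}\label{sub:upper}

\begin{lemma}\label{lem:norms}
On all arrays of Section~\ref{sec:setting},
$c\norm q_{K_g}\le\norm q_*\le C\norm q_{K_1}$. Consequently
\begin{equation}\label{eq:interval}
 \Sigma_\sigma\subset[cg^2\sigma^{-2},\,C\sigma^{-2}],\qquad g\le\sigma\le1 .
\end{equation}
\end{lemma}

\begin{proof}
As in \cite{source}, the upper estimate follows from \eqref{eq:poincare} and the identity $(q,\dv v)=(q-r,\dv v)-(\nabla r,v)$.

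For the lower estimate we use the blending of local means in \cite{SKKM,XXG}, at the fixed scale $g$. The boundary components of a planar array are circles of radius $\kappa$ and the boundary of a square, and they are at least $g/2$ apart. So $\Omega$ has a cover of bounded overlap by open sets $U_j\subset\Omega$, each uniformly bi-Lipschitz to a cube of side $g$. It can be chosen with a partition of unity on $\Omega$ satisfying $\varphi_j=0$ on $\Omega\setminus U_j$ and $|\nabla\varphi_j|\le C/g$. For extruded arrays take products with intervals. With $r=\sum_j q_{U_j}\varphi_j$,
\[
 q-r=\sum_j(q-q_{U_j})\varphi_j,\qquad \nabla r=\sum_j(q_{U_j}-q)\nabla\varphi_j .
\]
Thus $\norm q_{K_g}^2\le C\sum_j\norm{q-q_{U_j}}^2_{L^2(U_j)}\le C\norm q_*^2$ by \eqref{eq:local}.

Finally, $\sigma\norm q_{K_1}\le\norm q_{K_\sigma}\le(\sigma/g)\norm q_{K_g}$ for $g\le\sigma\le1$, which gives \eqref{eq:interval}.
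\end{proof}

The upper bound in Theorem~\ref{thm:tilted} follows from \eqref{eq:interval} and \eqref{eq:cheb}.

\subsection{The logarithmic length of the spectrum}\label{sub:sum}

To make the range of weights compact, put
\[
 \T^\beta=(1-\beta)\mathcal D+\beta\mathcal P,\qquad 0\le\beta\le1 .
\]
For $\beta=1/(1+\sigma^2)$ this is a positive multiple of \eqref{eq:velocity}. Define $\T^\beta_\omega$ on $H_0^1(\omega)^d$ in the same way, using the projection $P_\omega$ onto the closure of $\nabla H^1(\omega)$. Let $E^\beta=\spec\T_\omega^\beta\setminus\{0\}$.

\begin{proposition}\label{prop:sum}
For $0<\beta\le1$ we have $\int_{E^\beta}dt/t\ge\log\chi$. The set $E^0$ accumulates at zero.
\end{proposition}

\begin{proof}
\textbf{Step 1: long waves.}
The Floquet--Bloch transform writes $\T_\omega^\beta$ as a direct integral of operators $\T(\theta)$ on $V_\#$. They are obtained by replacing $\nabla$ with $\nabla+i\theta$ in the inner product and the divergence, and $P_\omega$ with the projection $P(\theta)$ onto $(\nabla+i\theta)H^1(Y)$.

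For small $\theta\ne0$, the map $\nabla+i\theta:H^1(Y)\to L^2(Y)^d$ is injective because $\omega$ is connected. By Rellich's theorem it is bounded below. The range projection $G(G^*G)^{-1}G^*$ of an operator $G$ that is bounded below depends continuously on $G$ in norm. Hence the spectrum of $\T(\theta)$ is continuous at such $\theta$, and is therefore contained in $\spec\T^\beta_\omega$ \cite[Theorem XIII.85]{RS}.

Take $\theta=s\ell$ with $s>0$ small. The range of $P(s\ell)$ is the range of
\[
 (c,r)\longmapsto c\ell+(\nabla+is\ell)r,\qquad c\in\mathbb C,\quad r\in H^1(Y)\cap L_0^2(Y).
\]
This map is still bounded below at $s=0$, since $\sA(\ell)>0$. Write $P_0=P(0)$ and $u_\ell=(I-P_0)\ell$, so that $\norm{u_\ell}^2=\sA(\ell)$. As $s\downarrow0$,
\[
 P(s\ell)\longrightarrow P_0+\sA(\ell)^{-1}(\cdot,u_\ell)u_\ell\quad\text{in norm}.
\]
Let $\T_0=\T(0)$, and define $z_\ell\in V_\#$ by $\langle v,z_\ell\rangle=(v,u_\ell)$. We conclude that
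\begin{equation}\label{eq:rankone}
 \T_\ell:=\T_0+\frac{\beta}{\sA(\ell)}\langle\cdot,z_\ell\rangle z_\ell
 \quad\text{satisfies}\quad \spec\T_\ell\subset E^\beta\cup\{0\}
\end{equation}
for every unit vector $\ell$.

\smallskip\noindent\textbf{Step 2: the determinant.}
Let $\beta>0$ and consider
\[
 D_\ell(\lambda)=1+\frac{\beta}{\sA(\ell)}\bigl\langle(\T_0-\lambda)^{-1}z_\ell,z_\ell\bigr\rangle .
\]
This function maps the upper half-plane to itself, is positive on $(-\infty,0)$, and is analytic at infinity with value one. Its logarithm therefore has the Krein representation \cite[Chapter 11]{Simon}
\begin{equation}\label{eq:krein}
 \log D_\ell(\lambda)=\int_0^\infty\frac{\xi_\ell(t)}{t-\lambda}\,dt,
 \qquad \xi_\ell(t)=\frac1\pi\arg D_\ell(t+i0)\in[0,1],
\end{equation}
where $\xi_\ell$ has bounded support.

Suppose that $t>0$ lies outside $E^\beta\cup\spec\T_0$. Then $D_\ell(t)$ is real and continuous in $\ell$. It is nonzero, for otherwise $(\T_0-t)^{-1}z_\ell$ would be an eigenvector of $\T_\ell$ with eigenvalue $t$, contrary to \eqref{eq:rankone}. The unit sphere is connected, so the sign of $D_\ell(t)$, and hence $\xi_\ell(t)$, is independent of $\ell$.

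By Weyl's theorem and \eqref{eq:rankone}, the set $\spec\T_0\setminus(E^\beta\cup\{0\})$ consists of isolated eigenvalues and has measure zero. Subtracting \eqref{eq:krein} for two directions now gives
\begin{equation}\label{eq:ratio}
 \log\frac{D_\ell(-a)}{D_{\ell'}(-a)}\le\int_{E^\beta}\frac{dt}{t+a},\qquad a>0 .
\end{equation}

\smallskip\noindent\textbf{Step 3: the limit $a\downarrow0$.}
For $v\in V_\#$, $P_0v=0$ holds exactly when $\dv v=0$. Thus $\ker\T_0=Z$, and $a(\T_0+a)^{-1}$ converges strongly to the orthogonal projection $\Pi_Z$. For $v\in Z$ we have $\langle v,z_\ell\rangle=\int_Yv\cdot\ell$, so $\langle\Pi_Zz_\ell,z_\ell\rangle=\sK(\ell)$. Hence
\[
 aD_\ell(-a)\longrightarrow\beta\,\sK(\ell)/\sA(\ell).
\]
The factor $\beta$ cancels in \eqref{eq:ratio}. Choosing the two extreme directions proves the first assertion.

\smallskip\noindent\textbf{Step 4: $\beta=0$.}
The set $E^0$ is the nonzero spectrum of $S_\omega=\dv\dv^*$ on $L^2(\omega)$. This operator is injective, because $\omega$ is connected and has infinite measure. The Poincar\'e inequality on $H_0^1(\omega)$ gives $(S_\omega q,q)\le C_\omega\norm{\nabla q}^2$, so slowly varying cutoffs show that $0\in\spec S_\omega$. An isolated spectral point would be an eigenvalue. Therefore $E^0$ accumulates at zero.
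\end{proof}

The next lemma converts logarithmic length into a polynomial bound. Its proof is a multiplicative version of P\'olya's device of pushing intervals together \cite{Polya}. Logarithmic length plays a similar role in Beurling's estimate for harmonic measure \cite{Beurling}.

\begin{lemma}\label{lem:polya}
If $E\subset(0,\infty)$ is compact and $\int_Edt/t=\log\chi>0$, then $\rho_n(E)\ge\rho_n([1,\chi])$.
\end{lemma}

\begin{proof}
The function $\Phi(t)=\exp\int_{E\cap(0,t)}ds/s$ is continuous, nondecreasing, and constant on the gaps of $E$. So $\Phi(E)=[1,\chi]$. For $s,t>0$, the ratio $\Phi(t)/\Phi(s)$ lies between $1$ and $t/s$. Hence, for complex $z\ne0$,
\[
 \Bigl|1-\frac{\Phi(t)}{\Phi(|z|)}\Bigr|\le\Bigl|1-\frac t{|z|}\Bigr|\le\Bigl|1-\frac tz\Bigr| .
\]
Given $p(t)=\prod_j(1-t/z_j)$, the polynomial $\tilde p(u)=\prod_j(1-u/\Phi(|z_j|))$ thus satisfies $\tilde p(0)=1$ and $\max_{[1,\chi]}|\tilde p|\le\max_E|p|$.
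\end{proof}

Apply the lemma to $E^\beta\cap[a,\infty)$ and let $a\downarrow0$. Since also $\rho_n(E^0)=1$, we obtain
\begin{equation}\label{eq:infinite}
 \rho_n(E^\beta)\ge\rho_n([1,\chi]),\qquad 0\le\beta\le1 .
\end{equation}

\subsection{Proof of the lower bounds}\label{sub:lower}

Bloch spectra typically reappear as limits of spectra of large samples; see \cite{AC}. We verify this for the nonlocal operator at hand. A subscript $m$ refers to $\Omega_m$.

\begin{lemma}\label{lem:limit}
If $\Omega_m$ exhaust $\omega$, $\beta_m\to\beta$ and $t\in E^\beta$, then $\dist(t,\spec\T_m^{\beta_m})\to0$.
\end{lemma}

\begin{proof}
Extend all fields by zero, and fix $v\in C_c^\infty(\omega)^d$. We first show that $P_mv\to P_\omega v$ in $L^2(\R^d)$.

Any weak limit point $G$ of $P_mv$ vanishes outside $\omega$ and is a gradient in $\omega$. Moreover $v-G\perp\nabla H^1(\omega)$, because functions of bounded support are dense in $H^1(\omega)$. The field $P_\omega v$ has the same properties. So $G-P_\omega v=\nabla r$ is square integrable and orthogonal to $\nabla H^1(\omega)$.

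For $e\in\Lambda$, choose a connected finite union of bounded Lipschitz subdomains of $\omega$ that contains the fluid part of one cell and its shift by $e$. Poincar\'e's inequality on the lattice translates of this set shows that $r(\cdot+e)-r\in H^1(\omega)$. The gradient of this difference is also orthogonal to $\nabla H^1(\omega)$, so it vanishes. Thus $\nabla r$ is periodic and square integrable, and hence zero. This proves weak convergence. Strong convergence follows from $\norm{P_mv}^2=(P_mv,v)\to\norm{P_\omega v}^2$.

Given $\eta>0$, choose such a $v$ with $\norm{\nabla v}=1$ and $\norm{\nabla(\T^\beta_\omega-t)v}\le\eta$. Take a compactly supported cutoff $\zeta$, equal to one near the support of $v$, with $|\zeta|,|\nabla\zeta|\le1$ and $\norm{(1-\zeta)P_\omega v}\le\eta$. For large $m$ and $\phi\in H_0^1(\Omega_m)^d$,
\[
 \langle(\T_m^\beta-t)v,\phi\rangle
 =\langle(\T_\omega^\beta-t)v,\zeta\phi\rangle+\beta(P_mv-\zeta P_\omega v,\phi).
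\]
By \eqref{eq:poincare}, the modulus of the right side is at most $\bigl((1+2C_P)\eta+o(1)\bigr)\norm{\nabla\phi}$. Replacing $\beta$ with $\beta_m$ changes the operator by at most $(1+C_P^2)|\beta_m-\beta|$ in norm. The operators are self-adjoint and $\eta$ is arbitrary, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Suppose that along a subsequence there are polynomials $p_m$ of degree at most $n$, with $p_m(0)=1$ and $|p_m|\le\gamma$ on the nonzero spectrum of $\T_m^{\beta_m}$. We may assume that $\beta_m\to\beta\in[0,1]$.

The set $E^\beta$ is infinite by Proposition~\ref{prop:sum}. By Lemma~\ref{lem:limit}, the $p_m$ are therefore bounded at $n+1$ points with distinct limits, and a subsequence converges to a polynomial $p$. The same lemma gives $|p|\le\gamma$ on $E^\beta$. Now \eqref{eq:infinite} yields $\gamma\ge\rho_n([1,\chi])$.

For $n\le(\sqrt\chi-1)/2$, formula \eqref{eq:cheb} gives $\rho_n([1,\chi])\ge1/\cosh1>1/2$. Hence $N_*\ge\max\{1,(\sqrt\chi-1)/2\}\ge\sqrt\chi/3$ for large $m$.
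\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tilted}, lower bound]
The arrays exhaust the corresponding infinite medium, which in the extruded case we give period one in $e_3$. It suffices to prove that $\chi\ge cg^{-2}$. The two throat scalings used below are classical \cite{Keller63,Keller64}; we prove the inequalities we need.

\smallskip\noindent\textbf{Permeability across the columns.}
For $v\in Z$, the flux $\mathcal F$ through one period of $\{x=\text{const}\}$ is independent of $x$ and equals $\int_Yv_1$. For $|x|<\sqrt g$, the fluid part of that period has width at most $Cg$. Thus $|\mathcal F|^2\le Cg^3\int|\partial_yv_1|^2$, where the integral is over the section. Integration in $x$ gives $\sK(e_1)\le Cg^{5/2}$.

\smallskip\noindent\textbf{Conductivity across the columns.}
Let $d_j$ be the distance to the $j$th disk and $y_j$ the ordinate of its center. In the fluid set
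\[
 \psi=\frac{\sum_jy_j\varphi_j}{\sum_j\varphi_j},\qquad\varphi_j=(d_j^{-1}-1)_+ ,
\]
and extend $\psi$ continuously by $y_j$ to the $j$th disk. Then $\psi-y$ is periodic.

At a given point, number the disks so that $d_1\le d_2\le\cdots$. Only boundedly many $\varphi_j$ are nonzero, and $d_1\le\frac12$. So $\sum\varphi_j\ge1/(2d_1)$ and $|y_1-\psi|\le Cd_1/d_2$. From $\nabla\psi=\sum(y_j-\psi)\nabla\varphi_j/\sum\varphi_j$ and $|\nabla\varphi_j|\le d_j^{-2}$ we obtain $|\nabla\psi|\le C/d_2$.

Within one cell, the set $\{d_2\le s\}$ is empty for $s<g/2$. For $s\le1$ it is covered by boundedly many lenses of area at most $Cs^{3/2}$. Therefore $\int_Y|\nabla\psi|^2\le Cg^{-1/2}$.

The periodic field $w=(\partial_y\psi,-\partial_x\psi)$ is divergence-free, vanishes in the disks, and has $\int_Yw_1=1$. Hence $1=(w,e_1+\nabla r)$ for every periodic $r$, and $\sA(e_1)\ge\norm w^{-2}\ge cg^{1/2}$. The field $(w,0)$ gives the same bound in three dimensions.

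\smallskip\noindent\textbf{An open direction.}
We always have $\sA(\ell)\le|Y|\le1$. If $0<\delta<1$, closed disks of radius $\frac12$ in different columns are a positive distance apart. So there is a smooth function $\Psi$, independent of $g$, that equals $j$ near the column $x=j$ and has $\Psi-x$ periodic. Its curl lies in $Z$ and shows that $\sK(e_2)\ge c(\delta)$.

In the extruded case, the cross-section contains a fluid disk of radius $\pi^{-1/2}-\frac12$, since a lattice of unit cell area has covering radius at least $\pi^{-1/2}$. A fixed bump function in that disk, multiplied by $e_3$, shows that $\sK(e_3)\ge c$.

Thus $\sK/\sA$ is at least $c$ in one direction and at most $Cg^2$ in another.
\end{proof}

\section{The Cost of a Single Throat}\label{sec:throat}

\subsection{A local lower bound}

\begin{theorem}\label{thm:throat}
Let $\Omega\subset\R^2$ be a bounded connected Lipschitz domain. Suppose that in $B(0,\frac14)$ it coincides with the exterior of the two pillars centered at $(0,\pm\frac12)$. Then
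\[
 \rho_n(\Sigma_\sigma)\ge1-Cn\sqrt g\qquad\text{for all $n\ge1$ and }0<\sigma\le\infty .
\]
In particular, $N_*(\Omega)\ge cg^{-1/2}$. The constants do not depend on the rest of $\Omega$.
\end{theorem}

\paragraph{Roadmap of the proof.}
Let $X=\{\pm\sqrt t:t\in\Sigma_\sigma\}$. We show that, on a suitable interval centered at zero, the gaps of $X$ have relative length $O(\sqrt g)$. Waves in the throat provide the points below one, and waves in the adjacent pore provide those above one. A polynomial of low degree cannot be small on such a set and equal to one at the origin.

\subsection{Waves in the throat and in the pore}

\begin{lemma}\label{lem:throat}
For $0\le s\le1$ we have $\dist(s,X\cup\{0\})\le C(\sqrt g+g/\sigma)$.
\end{lemma}

\begin{proof}
Define $\mathcal Cv=(\dv v,\sigma^{-1}Pv)$ for $v\in V$. Since $\mathcal C^*\mathcal C=\T$, the self-adjoint operator
$\left(\begin{smallmatrix}0&\mathcal C^*\\ \mathcal C&0\end{smallmatrix}\right)$
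has spectrum $X\cup\{0\}$. We test it on a vector $(v,(q,0))$. It suffices to find $v\in V$ and $q\in L^2(\Omega)$ such that $\norm q=1$, $\norm v\le Cg$ and
\begin{equation}\label{eq:quasi}
 \norm{\dv v-sq}\le C\sqrt g,\qquad
 |(q,\dv\phi)-s(\nabla v,\nabla\phi)|\le C\sqrt g\,\norm{\nabla\phi}\quad(\phi\in V).
\end{equation}

\smallskip\noindent\textbf{The straight strip.}
We start from the classical modes of the strip $|y|<\frac12$; compare \cite{CO}. Let $k>0$, let $(f,\tilde f)$ be $(\cosh,\sinh)$ or $(\sinh,\cosh)$, and put $\tau=\tilde f(k/2)/f(k/2)$. Set
\[
 q^0=e^{ikx}f(ky),\qquad
 v^0=\frac{e^{ikx}}2\Bigl(i\bigl[y\tilde f(ky)-\tfrac\tau2f(ky)\bigr],\ yf(ky)-\tfrac1{2\tau}\tilde f(ky)\Bigr).
\]
Then $v^0=0$ at $y=\pm\frac12$, and differentiation gives
\[
 \Delta v^0=\nabla q^0,\qquad \dv v^0=s^2q^0,\qquad s^2=\frac12\Bigl(1\mp\frac k{\sinh k}\Bigr).
\]
These values of $s>0$ are dense in $[0,1]$, so it is enough to treat them with constants independent of $k$.

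Rescale the pair so that $\int|q^0|^2dy=1$, and let $u=v^0/s$. Then $\dv u=sq^0$ and $s\Delta u=\nabla q^0$. Testing the last equation with $u$ over one period gives $\int|\nabla u|^2dy=1$, and so $\int|u|^2dy\le1$.

\smallskip\noindent\textbf{Bipolar coordinates.}
Define $a$ and $b$ by $a^2=\frac14-\kappa^2$ and $a\tanh(b/2)=g/2$. Then $a\asymp b\asymp\sqrt g$. Identify the plane with $\mathbb C$ and put
\[
 F(w)=a\tan(bw),\qquad Q=(-1/b,1/b)\times(-\tfrac12,\tfrac12).
\]
We have $(F-ia)/(F+ia)=-e^{2ibw}$, and $\pm ia$ are inverse points for both circles. Thus $F$ maps $Q$ conformally into $\Omega\cap B(0,C\sqrt g)$ and sends its long sides into the two circles.

On $Q$ we have $|F'|\asymp g$ and $|F''/F'|\le Cb$. Since $F'>0$ on the real axis, it follows that $|\arg F'|\le Cb$. For a vector field $\phi$, put $\hat\phi=\phi\circ F$ componentwise. This preserves Dirichlet inner products. The Jacobian matrix of $F$ is $|F'|$ times a rotation through $\arg F'$, so
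\begin{equation}\label{eq:conformal}
 \bigl|\,|F'|\,(\dv\phi)\circ F-\dv\hat\phi\,\bigr|\le Cb\,|\nabla\hat\phi| .
\end{equation}

\smallskip\noindent\textbf{Localization.}
Fix a real $\zeta_0\in C_c^\infty(-1,1)$ of unit $L^2$ norm. Let $\zeta(x)=\sqrt b\,\zeta_0(bx)$, $\hat v=\zeta u$ and $\hat q=\zeta q^0$. On $Q$,
\[
 \norm{\hat q}=1,\qquad \norm{\hat v}+\norm{\nabla\hat v}\le C,\qquad
 \norm{\dv\hat v-s\hat q}=\norm{\zeta'u_1}\le Cb .
\]
For $\phi\in V$, the field $\hat\phi$ vanishes on the long sides of $Q$, so $\norm{\hat\phi}\le\norm{\nabla\hat\phi}\le\norm{\nabla\phi}$. Testing $s\Delta u=\nabla q^0$ with $\zeta\hat\phi$ gives
\[
 (\hat q,\dv\hat\phi)-s(\nabla\hat v,\nabla\hat\phi)
 =-(\zeta'q^0,\hat\phi_1)+s(\zeta'\partial_xu,\hat\phi)-s(\zeta'u,\partial_x\hat\phi).
\]
The right side has modulus at most $Cb\norm{\nabla\phi}$.

Finally set $v=\hat v\circ F^{-1}$ and $q=(\hat q/|F'|)\circ F^{-1}$, extended by zero. Then $\norm q=1$ and $\norm v\le Cg$. The estimates on $Q$ and \eqref{eq:conformal} give \eqref{eq:quasi}.
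\end{proof}

\begin{lemma}\label{lem:pore}
Let $\zeta$ be a fixed nonzero real bump function supported in a ball of radius $1/30$ contained in $\Omega$. For $k\ge1$ put $v=\nabla(\zeta e^{ikx})$ and $t=1+(\sigma k)^{-2}$. Then
\begin{equation}\label{eq:pore}
 \norm{\nabla(\T-t)v}\le C\sigma^{-2}k^{-3}\norm{\nabla v}.
\end{equation}
The same bound holds on the span of translates of $v$ supported in disjoint balls in $\Omega$.
\end{lemma}

\begin{proof}
Write $\psi=\zeta e^{ikx}$. We have $Pv=v$ and $(\nabla v,\nabla\phi)=(\dv v,\dv\phi)=(\Delta\psi,\dv\phi)$. Therefore
\[
 \langle(\T-t)v,\phi\rangle=-\sigma^{-2}(\psi+k^{-2}\Delta\psi,\dv\phi).
\]
Here $\norm{\psi+k^{-2}\Delta\psi}\le C/k$, whereas $\norm{\nabla v}=\norm{\Delta\psi}\ge\norm{\nabla\psi}^2/\norm\psi\ge ck^2$. For disjoint supports, the squares of these norms add.
\end{proof}

\subsection{Proof of the lower bound}

We need an elementary fact of the kind studied in \cite{CR} for equally spaced points.

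\begin{lemma}\label{lem:dense}
Let $\eta\le1/100$, and suppose that every point of $[-1,1]$ is within $\eta$ of a set $X'\subset\R$. If $h$ is a real polynomial of degree at most $2n$, $n\ge1$, with $h(0)=1$, then $\sup_{X'}|h|\ge1-26n\eta$.
\end{lemma}

\begin{proof}
Let $f(x)=h(x)(1-x^2)^n$, and let $M\ge1$ be the maximum of $|f|$ on $[-1,1]$, attained at $x_0$. On $[-\frac12,\frac12]$ we have $|h|\le(4/3)^nM$. Chebyshev's growth estimate then gives $|h|\le4^{2n}(4/3)^nM\le22^nM$ on $[-1,1]$. Hence $1-x_0^2\ge1/22$.

For $|x-x_0|\le\eta$ it follows that $1-x^2\ge1/40$, and Bernstein's inequality gives $|f'(x)|\le4n\sqrt{40}\,M\le26nM$. At a point $x\in X'$ in this range, $|h(x)|\ge|f(x)|\ge M(1-26n\eta)$. This proves the claim, which is trivial if $26n\eta\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:throat}]
Put $W=\max\{1,\sqrt g/\sigma\}$. We claim that
\begin{equation}\label{eq:dense}
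 \dist(s,X\cup\{0\})\le C_0\sqrt g\,W,\qquad 0\le s\le W .
\end{equation}
For $s\le1$ this is Lemma~\ref{lem:throat}. For $1<s\le W$, write $s^2=1+(\sigma k)^{-2}$. Then $k\ge g^{-1/2}$ and $s\ge(\sigma k)^{-1}$. The ball of radius $1/30$ about $(\frac15,0)$ lies in $\Omega$, so Lemma~\ref{lem:pore} gives
\[
 \dist(s,X\cup\{0\})\le s^{-1}\dist(s^2,\spec\T)\le C\sigma^{-1}k^{-2}\le Cg/\sigma .
\]
This proves \eqref{eq:dense}.

For $s\ge2C_0\sqrt g\,W$, the nearby point in \eqref{eq:dense} cannot be zero. By symmetry, every point of $[-1,1]$ is therefore within $3C_0\sqrt g$ of $X/W$. Given $p$ of degree at most $n$ with $p(0)=1$, apply Lemma~\ref{lem:dense} to $h(x)=p(W^2x^2)$.
\end{proof}

\subsection{Random arrays}

Fix any radius $r>0$. From a planar Poisson process of unit intensity, delete every point that has another point within distance $2r$. This is the Mat\'ern hard-core process of type I. Place a closed disk of radius $r$ at each remaining point, and let $\Omega_m^{\rm rand}$ be $(0,m)^2$ minus the disks it contains.

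\begin{corollary}\label{cor:random}
There is $c(r)>0$ such that, for all $m\ge20r$ and $n\ge1$,
\[
 \mathbb P\bigl(N_*(\Omega_m^{\rm rand})\le n\bigr)\le\exp\bigl(-c(r)\,m^2/n^2\bigr).
\]
\end{corollary}

\begin{proof}
The box contains $\lfloor m/(20r)\rfloor^2$ disjoint squares of side $20r$. For $\eta\le g_0$, call a square good if it contains exactly two Poisson points, one of which is within $r$ of its center, and their distance $D$ lies in $(2r,2r(1+\eta))$. These events are independent, and each has probability at least $c(r)\eta$.

In a good square both points survive, and no other disk meets the ball of radius $D/4$ about their midpoint. After a rigid motion and a dilation by $1/D$, Theorem~\ref{thm:throat} applies with $g=1-2r/D\le\eta$. If $\eta$ is a sufficiently small multiple of $n^{-2}$, one good square therefore forces $N_*>n$. The probability that no square is good is at most $\exp(-c(r)\eta m^2)$.
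\end{proof}

For a fixed periodic geometry, order $m$ is the iteration bound for the mass preconditioner alone \cite{XGX}. On these random arrays, even a weight chosen after seeing the sample does no better in the worst case.

\section{Sharpness on Square Arrays}\label{sec:square}

\subsection{Two spectral clusters}

\begin{theorem}\label{thm:square}
The following hold on $\Omega_m^\square$, uniformly in $m\ge2$.
\begin{enumerate}
\item[(a)] For every $\sigma$, $\max\Sigma_\sigma/\min\Sigma_\sigma\ge cg^{-2}$. This order is attained for all $g\le\sigma\le1$.
\item[(b)] For the pitch weight, $\Sigma_1\subset[cg^2,Cg^2]\cup[cg,C]$.
\item[(c)] $cg^{-1/2}\le N_*\le N_1\le Cg^{-1/2}\log(1/g)$.
\end{enumerate}
Part (b) and the upper bound in (c) remain true if $B_1$ is replaced by any self-adjoint $\hat B$ with $\frac12B_1\le\hat B\le2B_1$.
\end{theorem}

\begin{proof}
Divide the domain into the $J=(m+1)^2$ pores
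\[
 O_\nu=\Omega_m^\square\cap\bigl(\nu+(-\tfrac12,\tfrac12)^2\bigr),\qquad\nu\in\{0,\dots,m\}^2 .
\]
Neighboring pores are joined by a throat. In local coordinates it is
\[
 \{|x|<\tfrac14,\ |y|<h(x)\},\qquad h(x)=\tfrac12-\sqrt{\kappa^2-x^2}\asymp g+x^2,
\]
or the upper half of this set if it runs along a wall. The throats are disjoint, $|h'|\le1$, and $\int_{-1/4}^{1/4}dx/h\asymp g^{-1/2}$. Removing the throats from a pore leaves its \emph{core}, a uniformly Lipschitz domain of unit size.

\smallskip\noindent\textbf{Step 1: pressures with zero pore means.}
Cut each half-throat of a pore $O$ at points $0=x_0<\dots<x_n=\frac14$, with equal increments of $\int dx/h$ lying between $1$ and $2$. Then $n\le Cg^{-1/2}$. The $j$th piece $U_j$ has length and width comparable to $h_j=h(x_j)$. Let $U_{n+1}$ be the core, and write $q_j=q_{U_j}$.

The unions of consecutive pieces have uniformly bounded John constants. The local Ne\v{c}as estimate on these unions and \eqref{eq:local} give
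\[
 \sum_{j=1}^{n+1}\norm{q-q_j}_{L^2(U_j)}^2+\sum_{j=1}^nh_j^2|q_j-q_{j+1}|^2\le C\norm q_{*,O}^2 .
\]
Since $h_j$ increases with $j$,
\[
 h_j|q_j-q_{n+1}|\le\sum_{i=j}^nh_i|q_i-q_{i+1}|\le C\sqrt n\,\norm q_{*,O}.
\]
Squaring and summing over $j$ and over the at most four half-throats gives
\[
 \norm{q-q_O}_{L^2(O)}^2\le\norm{q-q_{n+1}}_{L^2(O)}^2\le Cn^2\norm q_{*,O}^2 .
\]
We now sum over the pores, again using \eqref{eq:local}. If $q$ has zero mean on every pore, then
\begin{equation}\label{eq:fine}
 \norm q_*^2\ge cg\norm q^2\ge cg\norm q_{K_1}^2 .
\end{equation}
Such $q$ form a subspace of codimension $J-1$ in $L_0^2$.

\smallskip\noindent\textbf{Step 2: network pressures.}
For $a\in\R^J$, let $q_a$ equal $a_\nu$ on $O_\nu$, except on the part $|x|<\sqrt g$ of each throat, where it interpolates linearly in $x$. Put $[a]^2=\sum_{\nu\sim\nu'}|a_\nu-a_{\nu'}|^2$, the sum being over neighboring pores. Then $\norm{\nabla q_a}^2\le C\sqrt g\,[a]^2$. On the support of $\nabla q_a$, the Poincar\'e inequality across the throat has constant $Cg$. Integration by parts therefore gives
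\[
 \norm{q_a}_*^2\le Cg^{5/2}[a]^2 .
\]

For $r\in H^1$, let $\bar r(x)$ be its cross-sectional mean in the throat $\Gamma$ joining $\nu$ and $\nu'$. Substituting $y=h(x)y'$ and differentiating gives $|\bar r'|^2\le Ch^{-1}\int|\nabla r|^2dy$. Hence
\[
 |\bar r(x)-\bar r(-x)|^2\le Cg^{-1/2}\norm{\nabla r}^2_{L^2(\Gamma)} .
\]
Average over $\frac18<x<\frac14$, where $h\asymp1$ and $q_a$ is constant on either side. This yields
\[
 |a_\nu-a_{\nu'}|^2\le C\norm{q_a-r}^2_{L^2(\Gamma)}+Cg^{-1/2}\norm{\nabla r}^2_{L^2(\Gamma)} .
\]
Summing over throats and minimizing over $r$, we get $\sqrt g\,[a]^2\le C\norm{q_a}_{K_1}^2$. Thus
\begin{equation}\label{eq:coarse}
 \norm{q_a}_*^2\le Cg^2\norm{q_a}_{K_1}^2 .
\end{equation}
Modulo constants, the $q_a$ form a space of dimension $J-1$.

\smallskip\noindent\textbf{Step 3: parts (a) and (b).}
By the min--max principle and \eqref{eq:fine}, the spectrum below $cg$ consists of at most $J-1$ eigenvalues, counted with multiplicity. By \eqref{eq:coarse}, at least $J-1$ eigenvalues are at most $Cg^2$. Together with \eqref{eq:interval}, this proves (b).

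Since $\norm q_{K_\sigma}\ge\min\{\sigma,1\}\norm q_{K_1}$, estimate \eqref{eq:coarse} also gives $\min\Sigma_\sigma\le Cg^2(1+\sigma^{-2})$. Testing \eqref{eq:velocity} with the gradient of a fixed bump function in a pore gives $\max\Sigma_\sigma\ge1+c\sigma^{-2}$. These two bounds and \eqref{eq:interval} prove (a).

\smallskip\noindent\textbf{Step 4: part (c).}
The lower bound is Theorem~\ref{thm:throat}. For the upper bound we adapt the usual treatment of small outlying eigenvalues \cite{AL}. Write the set in (b) as $[c_1g^2,C_1g^2]\cup[c_1g,C_1]$.

By \eqref{eq:cheb}, there is a Chebyshev polynomial $R$ for $[c_1g,C_1]$, of degree at most $Cg^{-1/2}\log(1/g)$, with $R(0)=1$ and $|R|\le g^3$ on that interval. All its zeros lie there, so $0<R\le1$ on $[0,c_1g]$. The polynomial
\[
 p(t)=R(t)\Bigl(1-\frac t{C_1g^2}\Bigr)
\]
satisfies $|p|\le1-c_1/C_1$ on the lower cluster and $|p|\le g$ on the upper one. A fixed power of $p$ is thus at most $\frac12$ in modulus on $\Sigma_1$.

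Replacing $B_1$ by $\hat B$ changes every Rayleigh quotient by a factor of at most two, so the proofs of (b) and of this upper bound still apply.
\end{proof}

\subsection{The throat weight}

The weights $\sigma=1$ and $\sigma=g$ give condition numbers of the same order. They behave differently when the inner solves are specified only up to spectral equivalence, as in the convergence analysis of \cite{source}.

\begin{proposition}\label{prop:inexact}
On $\Omega_m^\square$ with $m\ge m_0(g)$, there is a self-adjoint $\hat B$ with $\frac12B_g\le\hat B\le2B_g$ for which the worst-case CG count is at least $c/g$. For every such $\hat B$ the count is at most $C/g$.
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:interval}. For the lower bound, take integers $j\ge0$ with $2^j\le cg^{-2}$, and write $t_j=\frac32\,2^j=1+(gk_j)^{-2}$. If $c$ is small, every $k_j$ is so large that the factor $Cg^{-2}k_j^{-3}$ in \eqref{eq:pore} is less than $2^{j-1}$.

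Apply Lemma~\ref{lem:pore} with one ball in each interior pore. It shows that the spectral subspace of $H=S^{1/2}B_gS^{1/2}$ for $(2^j,2^{j+1})$ has dimension at least $(m-1)^2$. On each of these subspaces, replace $H$ by a self-adjoint operator whose spectrum lies in $[2^j,2^{j+1}]$ and contains $(m-1)^2$ points spread evenly over that interval. The resulting operator satisfies $\frac12H\le\hat H\le2H$. Put $\hat B=S^{-1/2}\hat HS^{-1/2}$.

As $m\to\infty$, the spectrum of $\hat BS$ becomes dense in $[1,cg^{-2}]$. The compactness argument in the proof of Theorem~\ref{thm:periodic} gives $\liminf_m\rho_n(\spec\hat BS)\ge\rho_n([1,cg^{-2}])$, and \eqref{eq:cheb} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

No constant weight makes the preconditioner of \cite{source} robust at close packing. The optimal worst-case CG count has exponent $1$ in $1/g$ on large row-shifted and extruded arrays, and exponent $\frac12$ on planar cell-centered square arrays. The pitch weight attains the optimal exponent in each case. On Mat\'ern random arrays, every constant weight also loses robustness in the number of pillars. Improving on these bounds requires a different pressure operator, such as the variable-weight one of \cite{XXG}.

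Several finer questions remain. We have not decided whether the logarithm in Theorem~\ref{thm:square} is necessary, and the threshold $m_0$ in Theorem~\ref{thm:tilted} is not quantified. In two cases we obtain only the lower bound $cg^{-1/2}$ and the upper bound $Cg^{-1}$: the throat weight with exact solves on $\Omega_m^\square$, and the optimal weight on the unshifted planar array $\Omega_m^0$, which has an empty margin along its walls. Finally, our bounds concern worst-case right-hand sides as $g\to0$. They do not predict the exponent $0.81$ fitted in \cite{source} for one inflow, with multigrid inner solves, over a finite range of gaps.

\end{document}
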